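\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\title{Optimal Prophylaxis of SI Epidemics on Networks:\\ Timing Makes the Problem Convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a planner should reduce contacts in an undirected network to contain a susceptible/infected epidemic over a finite horizon. The dynamics are the nonlinear $N$-intertwined (mean-field) equations with positive initial infection probabilities. Utilities are logarithmic and distancing has a linear cost. First, we prove that if the planner also chooses when contacts take place, the set of attainable outcomes is convex, on every network and for heterogeneous agents. Linear programming then finds a policy that is globally optimal up to $\eps$ times the cost of a complete lockdown, in time polynomial in the input and $1/\eps$. Dual prices show that the gains can be shared so that no coalition prefers autarky. If links may never exceed their normal intensity, the problem is NP-hard. The same optimum is nevertheless reached beyond an explicit horizon, provided each link is worth less than the sum of the contagion costs at its ends. Second, for identical agents, an interior range of costs and a long enough horizon, we determine an optimum explicitly on every network. It is static, and uniform distancing is optimal exactly when the network has a fractional perfect matching.
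\end{abstract}

\section{Introduction}

As long as no treatment exists, society slows an epidemic by giving up contacts, and it has to decide which ones. \citet{BM} posed this question in a susceptible/infected (SI) model where the contagiousness of each link can be lowered at a linear cost and agents care about their risk at a given date. Their first aim was to describe socially optimal containment in terms of the network. They studied first-order conditions for a closed-form approximation of the dynamics, and argued that uniform distancing is nearly optimal for identical agents.

The obstacle to a general answer is that contagion travels along paths. The risk carried by a path is roughly the product of the intensities of its links, so welfare is not concave in these intensities and first-order conditions need not identify an optimum. We show that the obstacle disappears when the planner controls the timing of contacts.

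We keep the preferences of \citet{BM} and work with the nonlinear $N$-intertwined dynamics. The network is undirected and otherwise arbitrary. Agents may differ in their cost of contagion and in their initial probability of infection, which is assumed positive. Links may differ in their value. The planner retains part of the normal amount of contact on each link and places it freely within the period.

Our main result is that the attainable pairs of contacts and logarithmic risks form a convex set (Theorem \ref{th:convex}). The planner's problem is therefore a convex programme. It can be solved to any accuracy $\eps$, relative to the cost of a complete lockdown, in time polynomial in the input and $1/\eps$, and its value satisfies a min--max formula (Theorem \ref{th:algo}). If no link may ever exceed its normal intensity, such a guarantee is impossible unless $\mathrm P=\mathrm{NP}$ (Proposition \ref{pr:hard}). This restriction costs nothing, however, if each link is worth less than the sum of the contagion costs at its ends and the horizon exceeds a threshold that is logarithmic in the smallest initial risk and does not involve the number of agents (Theorem \ref{th:capped}).

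Three further results follow. For identical agents, in an interior range of costs and beyond an explicit horizon, we exhibit a static optimum on every network (Theorem \ref{th:identical}). This solves the problem of \citet{BM} exactly in that regime and tells us when uniform distancing is optimal. Next, our policies are nearly optimal for the stochastic epidemic when nodes are large communities (Corollary \ref{co:comm}). Finally, with transferable utility, the optimum can be sustained by transfers under which no group of agents gains by closing its borders (Theorem \ref{th:core}).

Section \ref{se:lit} discusses earlier work and Section \ref{se:model} sets out the model. Section \ref{se:opt} contains the results on optimal policies, Section \ref{se:core} turns to cooperation, and Section \ref{se:conc} concludes. Proofs are collected in the Appendix.

\section{Related literature}\label{se:lit}

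The $N$-intertwined model is due to \citet{VM}. It overestimates infection probabilities \citep[see][]{SK}, and \citet{KR} bound its error on general weighted networks. \citet{LTE} study its transient SI version through the logarithmic change of variables used below. They also derive the closed-form approximation on which \citet{BM} build.

The control of network epidemics is surveyed by \citet{NPP}. The known convex formulations optimise a spectral or linear proxy for infection. \citet{Pre} minimise a dominant eigenvalue by geometric programming, and \citet{SM} treat time-varying networks with costs that are logarithmic in the rates. Problems that keep the nonlinear dynamics are in general non-convex; see \citet{Tal} for a recent example. Timing as an instrument appears in \citet{EMS}, who show that ordering the edges of a graph to minimise its maximum reachability is NP-hard. To our knowledge, no earlier result gives a globally optimal containment policy with a polynomial guarantee for the nonlinear SI equations on an arbitrary network.

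Our proofs combine several classical ideas. Relaxing a control problem to a linear programme over occupation measures is standard \citep{Las}, although on a network it would normally require a state space of dimension $N$. We record only the two ends of each link, and the new point is that this much smaller relaxation is exact. The proof uses the exchange argument behind assortative matching \citep{Bec}. The weights of Section \ref{se:ident} encode the bottleneck decomposition of a graph \citep{Fuj,WZ}, and the covering property we use is that of the matching skeleton of \citet{GKK}. The passage from dual prices to the core follows \citet{SS} and \citet{Owe}. We do not rely on any result of \citet{BM}.

\section{The model}\label{se:model}

\subsection{Model outline}

The agents $\cN=\{1,\dots,N\}$ are connected by a set $\cE$ of undirected links, with no loops and no isolated agents. For a quantity attached to the link $e=\{i,j\}$ we write indifferently $a_e$, $a_{ij}$ or $a_{ji}$, and we set it to zero on non-links. Inequalities between vectors are componentwise. Link $e$ has normal intensity $a_e>0$. The unit contagion rate is $\beta>0$ and the horizon is $\bar t>0$.

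A \emph{schedule} is a family $b=(b_e)_{e\in\cE}$ of non-negative integrable functions on $[0,\bar t]$. The \emph{contact} it allows on link $e$, and the normal contact on that link, are
\[
c_e=\beta\int_0^{\bar t}b_e(t)\,dt,\qquad \bar c_e=\beta\bar t a_e .
\]

\begin{dfn}[Policies]
A schedule is an \emph{admissible policy} if $c\le\bar c$. It is a \emph{capped policy} if $b_e(t)\le a_e$ for all $e$ and $t$. It is a \emph{static policy} if it is capped and constant in time.
\end{dfn}

An admissible policy may concentrate the contacts of a link in part of the period, whereas a capped policy can only reduce them. The policies of \citet{BM} are the static ones.

\subsection{Epidemic dynamics}

Agent $i$ is initially infected with probability $\alpha_i\in(0,1)$, and we let $\alpha=\min_i\alpha_i$. In the \emph{$N$-intertwined model}, the infection probabilities solve
\[
\dot x_i=\beta(1-x_i)\sum_jb_{ij}(t)\,x_j,\qquad x_i(0)=\alpha_i .
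\]
We call $y_i=\log\frac{1-\alpha_i}{1-x_i}$ the \emph{exposure} of agent $i$. It satisfies
\begin{equation}\label{eq:dyn}
\dot y_i=\beta\sum_jb_{ij}(t)\,\chi_j(y_j),\qquad y_i(0)=0,
\end{equation}
where $\chi_j(y)=1-(1-\alpha_j)e^{-y}$, so that $\chi_j(y_j)=x_j$. The approximation used by \citet{BM} is Equation \eqref{eq:dyn} with $\chi_j(y)=\alpha_j+(1-\alpha_j)y$. We call it the \emph{affine model}. Both satisfy the following assumption, which is in force throughout.

\begin{assump}\label{as}
Each $\chi_i:[0,\infty)\to(0,\infty)$ is Lipschitz and non-decreasing.
\end{assump}

\begin{dfn}[Attainable set]
A pair $(c,z)\in\mathbb R_+^{\cE}\times\mathbb R_+^{\cN}$ is \emph{attainable} if some schedule has contacts $c$ and exposures $y(\bar t)\le z$. The set of attainable pairs is denoted by $\cA$.
\end{dfn}

\begin{lem}\label{le:basic}
(1) If $Z\ge0$ is absolutely continuous and $\dot Z_i\ge\beta\sum_jb_{ij}\chi_j(Z_j)$ for all $i$, then $y\le Z$. In particular, lowering $b$ lowers $y$.

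(2) The set $\cA$ is closed. The pairs $(c,y(\bar t))$ produced by admissible policies form a compact set, and so do those produced by capped policies.
\end{lem}

\subsection{Social Optimum}

Agent $i$ has utility $\delta_i\log(1-x_i(\bar t))$, with $\delta_i\ge0$, and a unit of contact on link $e$ is worth $\lambda_e>0$. Measured from a complete lockdown, social welfare is
\[
W(b)=\sum_e\lambda_ec_e-\sum_i\delta_iy_i(\bar t).
\]
For static policies in the affine model, with $\lambda_e=2\rho/(\beta\bar t)$, this is the objective of \citet{BM} with cost parameter $\rho$, up to a constant. We write $\Lambda=\sum_e\lambda_e\bar c_e$ for the cost of a complete lockdown.

A \emph{Social Optimum} is an admissible policy that maximises $W$. One exists by Lemma \ref{le:basic}, and its welfare $W^*$ lies in $[0,\Lambda]$.

\begin{ex}\label{ex:path}
Take the path $1$--$2$--$3$, fix $\alpha_1$, and let $\alpha_2=\alpha_3\to0$. Under the static policies with contacts $(c,0)$ and $(0,c)$, the exposure of agent $3$ tends to zero. Under their average, it tends to a positive limit. This holds in both models, so utilities are not concave over static policies, contrary to Lemma 3.4 of \citet{BM}. If the contacts $(c/2,c/2)$ are instead held first on $\{2,3\}$ and then on $\{1,2\}$, the exposure of agent $3$ again tends to zero.
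\end{ex}

\section{Optimal containment}\label{se:opt}

\subsection{Convexity of the attainable set}

In Example \ref{ex:path}, a suitable order removes the loss caused by averaging. The next theorem shows that this is always possible, on all links and for all agents at once.

\begin{theo}\label{th:convex}
On every undirected network, under Assumption \ref{as}, the attainable set $\cA$ is convex.
\end{theo}

Hence any welfare function that is concave in contacts and exposures, and non-increasing in exposures, leads to a convex programme. This covers concave benefits from contact, maximin criteria and individual ceilings on risk.

The idea is to forget time and to record only how infectious the two partners are when they meet. Fix $\eps\in(0,1]$ and let $\xi_k=(1+\eps)^k$. The \emph{slot} of agent $i$ at \emph{level} $k$ is the interval
\[
J_{ik}=\{y\ge0:\ \xi_k\le\chi_i(y)<\xi_{k+1}\},
\]
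and its length is $\ell_{ik}\in[0,\infty]$. Fix also a finite set $\cK$ of levels.

\begin{dfn}[Plan]
A \emph{plan} is a family of numbers $\nu_{ij}^{kl}=\nu_{ji}^{lk}\ge0$, for $\{i,j\}\in\cE$ and $k,l\in\cK$, such that
\begin{equation}\label{eq:load}
L_{ik}(\nu):=\sum_j\sum_l\xi_l\,\nu_{ij}^{kl}\le\ell_{ik}\qquad\text{for all } i\in\cN,\ k\in\cK .
\end{equation}
We set $c_{ij}(\nu)=\sum_{k,l}\nu_{ij}^{kl}$ and $z_i(\nu)=\sum_kL_{ik}(\nu)$. A positive entry $\nu_{ij}^{kl}$ is called a \emph{session}, in which $i$ has level $k$ and $j$ has level $l$.
\end{dfn}

Condition \eqref{eq:load} says that an agent can absorb only a limited exposure before it moves to the next level. Plans form a polyhedron, and every schedule gives one.

\begin{lem}\label{le:relax}
Consider a schedule with contacts $c$ and exposures $y$, and suppose that $\cK$ contains the levels of all the slots it visits. Then some plan satisfies $c(\nu)=c$ and $z(\nu)\le y(\bar t)$.
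\end{lem}

The converse is the difficulty. Each agent must hold its sessions in increasing order of level, and these requirements can contradict one another around a cycle. In an optimal plan they never do.

\begin{lem}\label{le:sort}
Let $\nu$ maximise $\sum_ew_ec_e(\nu)-\sum_iq_iz_i(\nu)$ over all plans, where every $w_e$ is positive. Give the session $\nu_{ij}^{kl}$ the \emph{index} $\xi_k\xi_l/w_{ij}$.

(1) Of two sessions involving the same agent at different levels, the one where its level is lower has a strictly lower index.

(2) Group the sessions of equal index into \emph{phases}, and hold the phases in increasing order of index on consecutive time intervals. During each interval, let each of its sessions provide the contact $\nu_{ij}^{kl}/(1+\eps)$ at a constant rate. This schedule has contacts $c(\nu)/(1+\eps)$ and exposures $y(\bar t)\le z(\nu)$.
\end{lem}

The index is a common clock for the whole network. Meetings are ranked by the product of the two partners' risk levels, divided by a shadow value of their link. Since every plan is dominated by one that is optimal for some positive weights, we obtain the converse we need.

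\begin{lem}\label{le:realise}
For every plan $\nu$, the pair $\big(c(\nu)/(1+\eps),\,z(\nu)\big)$ is attainable.
\end{lem}

\subsection{Computation and prices}

\begin{dfn}[Price system]
A \emph{price system} consists of measurable functions $m_i:[0,\infty)\to[\delta_i,\infty)$ and numbers $\mu_e\ge0$ such that
\begin{equation}\label{eq:price}
m_i(y)\chi_j(y')+m_j(y')\chi_i(y)+\mu_{ij}\ge\lambda_{ij}\qquad\text{for all }\{i,j\}\in\cE,\ y,y'\ge0 .
\end{equation}
Its \emph{value} is $\sum_i\int_0^\infty(m_i(y)-\delta_i)\,dy+\sum_e\mu_e\bar c_e$.
\end{dfn}

One may read $m_i(y)$ as the social cost of a unit of exposure of agent $i$ when its exposure is $y$. The excess over the private cost $\delta_i$ prices the externality.

\begin{theo}\label{th:algo}
Consider the $N$-intertwined model on any undirected network.

(1) For rational data, a piecewise constant admissible policy with welfare at least $W^*-\eps\Lambda$ can be computed in time polynomial in the size of the data and $1/\eps$.

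(2) $W^*$ is the infimum of the values of all price systems.
\end{theo}

The algorithm solves two linear programmes with $O(|\cE|(1+\eps^{-1}\log(1/\alpha))^2)$ variables each and sorts the sessions. By part (2), global optimality can be certified by inequalities that involve one link at a time.

\subsection{Capped policies}

Some freedom in timing is necessary for Theorem \ref{th:algo}.

\begin{prop}\label{pr:hard}
In the $N$-intertwined model, unless $\mathrm P=\mathrm{NP}$, no algorithm polynomial in the size of the data and $1/\eps$ approximates the best welfare of a static policy within $\eps\Lambda$. The same holds for capped policies. Both statements remain true when all links have the same $a_e$ and $\lambda_e$.
\end{prop}

The hard instances have a very short horizon. With a longer one, the planner has time to hold the phases without exceeding normal intensities.

\begin{theo}\label{th:capped}
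Consider the $N$-intertwined model. Assume that $\lambda_{ij}<\delta_i+\delta_j$ on every link, and let $r=\max_{\{i,j\}\in\cE}\lambda_{ij}/(\delta_i+\delta_j)$. If
\begin{equation}\label{eq:H}
\beta\bar t\,\min_ea_e\ \ge\ H:=\frac1{1-r}\log\frac{\max_e\lambda_e}{\alpha^2\min_e\lambda_e},
\end{equation}
then some Social Optimum is capped. For rational data, a capped policy with welfare at least $W^*-\eps\Lambda$ can be computed in time polynomial in the size of the data, $1/\eps$ and $1/(1-r)$.
\end{theo}

The first assumption says that a contact is not worth its direct cost when both partners have a risk close to one. As for \eqref{eq:H}, a single uncontrolled link of intensity $a$ needs a time of order $\log(1/\alpha)/(\beta a)$ to raise a small risk $\alpha$ to one half. The threshold is of the same order when $r$ is bounded away from one and the values $\lambda_e$ are comparable.

\subsection{Identical agents and uniform distancing}\label{se:ident}

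We now take either the $N$-intertwined or the affine model, with $\alpha_i=\alpha$, $\delta_i=\delta>0$ and $\lambda_e=\lambda$ for all agents and links. We write $\chi$ for the common function $\chi_i$ and set $\theta=\lambda/\delta$. If $\theta\le2\alpha$, no contact is worth its cost and a complete lockdown is optimal. We study the interior range
\begin{equation}\label{eq:range}
2\alpha<\theta<2\sup\chi,
\end{equation}
whose upper end is $2$ in the $N$-intertwined model and $\infty$ in the affine model.

The network enters the solution through the programme
\[
\min\Big\{\sum_i\sigma_i:\ \sigma_i>0,\ \ \sigma_i\sigma_j\ge1\text{ for all }\{i,j\}\in\cE\Big\}.
\]
In the variables $\log\sigma_i$, it has a strictly convex objective, linear constraints and compact sublevel sets. It therefore has a unique solution $\sigma$, and there are multipliers $f_e\ge0$ such that
\begin{equation}\label{eq:kkt}
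\sum_jf_{ij}=\sigma_i\quad\text{for all } i,\qquad f_{ij}>0\ \Longrightarrow\ \sigma_i\sigma_j=1 .
\end{equation}
For instance, on a star with $n$ leaves, $\sigma$ equals $\sqrt n$ at the centre and $1/\sqrt n$ at the leaves.

The epidemic enters through the increasing function $\psi$ defined on $[0,\infty)$ by $\psi\big(\int_0^y\chi\big)=\chi(y)$. For $s>0$, let $T(s)$ be the unique solution of $\psi(sT)+\psi(T/s)=\theta$, and let
\[
\Gamma(s)=\Gamma(1/s)=\int_0^{T(s)}\frac{d\tau}{\psi(s\tau)\,\psi(\tau/s)} .
\]
The number $\kappa^*:=\Gamma(1)$ equals $\log\frac{\theta}{2-\theta}-\log\frac{\alpha}{1-\alpha}$ in the $N$-intertwined model, and $\frac1{1-\alpha}\log\frac{\theta}{2\alpha}$ in the affine model.

\begin{theo}\label{th:identical}
Consider identical agents and link values, assume \eqref{eq:range}, and let $f$ satisfy \eqref{eq:kkt}. The constant schedule with contacts
\[
c^*_{ij}=f_{ij}\,\Gamma(\sigma_i)
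\]
maximises $W$ among all schedules. Whenever $c^*\le\bar c$, it is thus optimal among static, capped and admissible policies. This is the case if $\beta\bar t\min_ea_e\ge\kappa^*$.
\end{theo}

On every link that this policy keeps open, the final values of $\chi$ at the two ends add up to $\theta$. They are shared unequally, to the detriment of the agent with the larger $\sigma_i$.

Call a policy \emph{uniform} if all agents have the same total contact $\sum_jc_{ij}$. A \emph{fractional perfect matching} is a family $f_e\ge0$ with $\sum_jf_{ij}=1$ for all $i$.

\begin{cor}\label{co:uniform}
Consider identical agents and link values, and assume \eqref{eq:range}. If a fractional perfect matching $f$ satisfies $\kappa^*f\le\bar c$, then the uniform static policy with contacts $\kappa^*f$ is a Social Optimum. If the network has no fractional perfect matching, no uniform policy is optimal. In particular, when $\beta\bar t\min_ea_e\ge\kappa^*$, a uniform policy is optimal if and only if the network has a fractional perfect matching.
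\end{cor}

This gives an exact form to the conclusion of \citet[Proposition 4.8]{BM}, and provides the optimal level of distancing, which they leave as a question. It also shows that the conclusion depends on the network. Their policy rescales the rows of the adjacency matrix, and the result is in general not symmetric.

\subsection{The stochastic epidemic}

Let $X(t)$ be the Markov SI process in which initial infections are independent with probabilities $\alpha_i$, and a susceptible agent $i$ is infected at rate $\beta\sum_jb_{ij}(t)X_j(t)$. Its \emph{exact welfare} is $W$ with $x_i(\bar t)$ replaced by $\mathbb P[X_i(\bar t)=1]$. Policies are still fixed in advance. The following estimate is in the spirit of \citet{KR}, and allows for time-varying intensities.

\begin{prop}\label{pr:exact}
Let $p=\max_e\bar c_e$ and $\Delta=\max_i\sum_j\bar c_{ij}$. Under every admissible policy,
\[
0\le x_i(\bar t)-\mathbb P[X_i(\bar t)=1]\le\frac p{3\alpha^2}.
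\]
The exact welfare of a Social Optimum of the $N$-intertwined model is within $\frac{pe^\Delta}{3\alpha^2}\sum_i\frac{\delta_i}{1-\alpha_i}$ of that of any better admissible policy.
\end{prop}

The bound is useful when links are weak, as happens when nodes are regions. Replace each node $i$ by $n$ individuals with parameters $(\alpha_i,\delta_i)$. For each $\{i,j\}\in\cE$, join every individual of $i$ to every individual of $j$ by a link of normal intensity $a_{ij}/n$ and value $\lambda_{ij}$.

\begin{cor}\label{co:comm}
Let $b$ be a Social Optimum of the $N$-intertwined model on the original network. In the enlarged network, the policy $b/n$ maximises exact welfare up to $O(1/n)$ per individual. The comparison is with all admissible policies, including those that treat members of a community differently.
\end{cor}

\section{Cooperation and autarky}\label{se:core}

Sovereign agents will accept an optimal policy only if they cannot do better on their own. Suppose that utility is transferable and that the value of a contact accrues to the two agents who share it. A coalition $S\subseteq\cN$ can close all its links to outsiders and manage its internal links as it wishes. Let $v(S)$ be the largest welfare of an admissible policy that uses only links inside $S$, so that $v(\cN)=W^*$.

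\begin{theo}\label{th:core}
In the $N$-intertwined model on any undirected network, there is a vector $\pi\in\mathbb R_+^{\cN}$ such that $\sum_{i\in\cN}\pi_i=W^*$ and $\sum_{i\in S}\pi_i\ge v(S)$ for every coalition $S$.
\end{theo}

Thus balanced transfers make a Social Optimum immune to secession. The vector $\pi$ is a limit of allocations in which each agent receives the rent $\int(m_i-\delta_i)$ on its capacity to absorb exposure, and half of the rents on its links.

\section{Conclusion}\label{se:conc}

Choosing how much contact to allow in an SI epidemic is NP-hard in general. Choosing both how much and when is a convex problem on every undirected network. This yields an efficient algorithm, prices for the contagion externality and a stable division of the gains from cooperation. For identical agents, interior costs and long horizons, the optimum is static and is governed by the matching structure of the network.

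Our arguments use the reciprocity of contacts, the absence of recovery, and a disutility that is convex in exposure. They do not cover a loss that is linear in the infection probability, nor the stochastic epidemic with strong links between individuals. The best static policy for identical agents on a short horizon also remains to be determined.

\section*{Appendix}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[{\bf Proof of Lemma \ref{le:basic}}]
Let $C$ be a common Lipschitz constant of the $\chi_i$. Equation \eqref{eq:dyn} has a unique global solution because $b$ is integrable.

(1) The function $D=\sum_i(y_i-Z_i)_+$ vanishes at $0$. Since the $\chi_i$ are non-decreasing, $\dot D\le2\beta C(\sum_eb_e)D$ almost everywhere. Gronwall's lemma gives $D=0$.

(2) The pair $(c,y(\bar t))$ is unchanged by a change of time. Using a multiple of $\int_0^t\sum_eb_e$ as the new time, any schedule can be replaced by one with $\sum_eb_e$ constant. Hence, for a sequence of schedules with bounded contacts, we may assume that the intensities are uniformly bounded. For capped policies this holds without a change of time. The exposures are then uniformly bounded and uniformly Lipschitz. Along a subsequence, the intensities converge weak-$*$ in $L^\infty$ and the exposures converge uniformly. The limits satisfy the integral form of \eqref{eq:dyn}, the contacts converge, and the constraints $c\le\bar c$ and $b\le a$ pass to the limit. All three claims follow.
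\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{le:relax}}]
Set
\[
\nu_{ij}^{kl}=\beta\int_0^{\bar t}b_{ij}(t)\,\mathbf 1\{y_i(t)\in J_{ik}\}\,\mathbf 1\{y_j(t)\in J_{jl}\}\,dt .
\]
Then $c(\nu)=c$. Since $\xi_l\le\chi_j$ on $J_{jl}$, Equation \eqref{eq:dyn} gives
\[
L_{ik}(\nu)\le\int_0^{\bar t}\dot y_i\,\mathbf 1\{y_i\in J_{ik}\}\,dt=\big|J_{ik}\cap[0,y_i(\bar t)]\big| .
\]
This is at most $\ell_{ik}$, and its sum over $k$ is at most $y_i(\bar t)$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{le:sort}}]
(1) Let $\nu_{ij}^{kl}>0$ and $\nu_{ij'}^{k'l'}>0$ with $k<k'$. For small $\zeta>0$, exchange the levels of agent $i$ by adding
\[
-\frac\zeta{\xi_k\xi_l}\ \text{to}\ \nu_{ij}^{kl},\qquad
-\frac\zeta{\xi_{k'}\xi_{l'}}\ \text{to}\ \nu_{ij'}^{k'l'},\qquad
\frac\zeta{\xi_{k'}\xi_l}\ \text{to}\ \nu_{ij}^{k'l},\qquad
\frac\zeta{\xi_k\xi_{l'}}\ \text{to}\ \nu_{ij'}^{kl'} .
\]
If some of these entries coincide, the changes are added up. Each of $L_{ik}$, $L_{ik'}$, $L_{jl}$ and $L_{j'l'}$ loses and gains the same amount, namely $\zeta/\xi_k$, $\zeta/\xi_{k'}$, $\zeta/\xi_l$ and $\zeta/\xi_{l'}$ respectively. So the result is a plan with the same $z$. The objective changes by
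\[
\zeta\Big(\frac1{\xi_k}-\frac1{\xi_{k'}}\Big)\Big(\frac{w_{ij'}}{\xi_{l'}}-\frac{w_{ij}}{\xi_l}\Big),
\]
which cannot be positive. Hence $\xi_l/w_{ij}\le\xi_{l'}/w_{ij'}$. Multiplying by $\xi_k<\xi_{k'}$ gives the claim.

(2) The statement on contacts is immediate. Define $Z$ by $Z(0)=0$ and, during a phase of duration $d$,
\[
\dot Z_i=\frac1d\sum\xi_l\,\nu_{ij}^{kl},
\]
where the sum runs over the sessions of that phase involving $i$. Then $Z(\bar t)=z(\nu)$.

Suppose that agent $j$ takes part in a phase at level $l$. By (1), its level is at most $l$ in all its sessions of this phase and of earlier phases. Throughout the phase we therefore have
\[
Z_j\le\sum_{l'\in\cK,\ l'\le l}L_{jl'}(\nu)\le\sum_{l'\le l}\ell_{jl'}=\sup J_{jl}.
\]
The last equality holds because the slots are consecutive intervals starting at $0$, and $J_{jl}$ is non-empty since $L_{jl}(\nu)>0$. By continuity and monotonicity, $\chi_j(Z_j)\le(1+\eps)\xi_l$. It follows that
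\[
\dot Z_i\ge\sum\frac{\nu_{ij}^{kl}}{(1+\eps)d}\,\chi_j(Z_j)=\beta\sum_jb_{ij}\,\chi_j(Z_j),
\]
and Lemma \ref{le:basic} gives $y(\bar t)\le z(\nu)$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{le:realise}}]
Maximise $\sum_ec_e(\nu')$ over the plans $\nu'$ with $c(\nu')\ge c(\nu)$ and $z(\nu')\le z(\nu)$. This linear programme is feasible, and the bound on $z$ makes its domain compact. Let $\nu'$ be a solution, and let $u_e\ge0$ and $q_i\ge0$ be optimal multipliers of the two added families of constraints. By linear programming duality, $\nu'$ maximises $\sum_e(1+u_e)c_e-\sum_iq_iz_i$ over all plans. Lemma \ref{le:sort} gives a schedule with contacts at least $c(\nu)/(1+\eps)$ and exposures at most $z(\nu)$. Scaling down each $b_e$ makes the contacts equal to $c(\nu)/(1+\eps)$, and does not raise exposures.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:convex}}]
Let $(c,z)$ be a convex combination of two attainable pairs. Fix $\eps$, and let $\cK$ contain the finitely many levels visited by two corresponding schedules. Lemma \ref{le:relax} gives two plans. The same convex combination of these is a plan $\nu$ with $c(\nu)=c$ and $z(\nu)\le z$. By Lemma \ref{le:realise}, $(c/(1+\eps),z)\in\cA$. Let $\eps\to0$ and use that $\cA$ is closed.
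\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:algo}}]
Take $\cK=\{k_0,\dots,-1\}$, where $\xi_{k_0}\le\alpha<\xi_{k_0+1}$. Since $\alpha\le\chi_i<1$, these slots cover $[0,\infty)$ for every agent. Let
\[
V_\eps=\max\Big\{\sum_e\lambda_ec_e(\nu)-\sum_i\delta_iz_i(\nu):\ \nu\text{ a plan},\ c(\nu)\le\bar c\Big\}.
\]
Lemma \ref{le:relax} gives $V_\eps\ge W^*$. Applying Lemma \ref{le:realise} to a maximiser gives an admissible policy with welfare at least $V_\eps-\eps\Lambda$. Thus
\begin{equation}\label{eq:sandwich}
W^*\le V_\eps\le W^*+\eps\Lambda .
\end{equation}

(1) We may take $1/\eps$ to be an integer. Each finite positive length $\ell_{ik}$ is the logarithm of a rational number of polynomial size. Replace it by a rational number in $[\ell_{ik}/(1+\eps),\ell_{ik}]$, which can be found in polynomial time. The proofs of Lemmas \ref{le:sort} and \ref{le:realise} remain valid with these smaller lengths. Any plan, divided by $1+\eps$, satisfies the new constraints. So the new programme has value at least $W^*/(1+\eps)\ge W^*-\eps\Lambda$.

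Solve it, solve the programme of Lemma \ref{le:realise} together with its dual, and sort the sessions. Since $|\cK|=O(1+\eps^{-1}\log(1/\alpha))$, this takes polynomial time. The resulting policy has welfare at least $W^*-2\eps\Lambda$, and it remains to replace $\eps$ by $\eps/2$.

(2) Take a price system and an admissible policy that uses only links inside a set $S$. Evaluate \eqref{eq:price} at $(y_i(t),y_j(t))$, multiply by $\beta b_{ij}(t)$, integrate in time and sum over links. By \eqref{eq:dyn},
\[
\sum_e\lambda_ec_e\le\sum_{i\in S}\int_0^{\bar t}m_i(y_i)\,\dot y_i\,dt+\sum_{e\subseteq S}\mu_ec_e .
\]
Changing variables and using $m_i\ge\delta_i$, we obtain
\begin{equation}\label{eq:weak}
W(b)\le\sum_{i\in S}\int_0^\infty(m_i-\delta_i)\,dy+\sum_{e\subseteq S}\mu_e\bar c_e .
\end{equation}
With $S=\cN$, this shows that every price system has value at least $W^*$.

Conversely, the dual of the programme defining $V_\eps$ has an optimal solution $u_{ik},\mu_e\ge0$, where we set $u_{ik}=0$ if $\ell_{ik}=\infty$. It satisfies
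\[
(\delta_i+u_{ik})\xi_l+(\delta_j+u_{jl})\xi_k+\mu_{ij}\ge\lambda_{ij},
\qquad
\sum_{\ell_{ik}<\infty}\ell_{ik}u_{ik}+\sum_e\mu_e\bar c_e=V_\eps .
\]
Put $m_i=\delta_i+u_{ik}$ on $J_{ik}$. Since $\chi_i\ge\xi_k$ on $J_{ik}$, this is a price system of value $V_\eps$. We conclude by \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{pr:hard}}]
Consider an undirected graph with $N$ vertices, $M$ edges and two distinguished vertices $o$ and $d$. Call an $o$--$d$ path \emph{short} if it has at most four edges. Let $k^*$ be the least number of edges whose removal destroys all short paths. Computing $k^*$ is NP-hard \citep{Bai}.

For a small $h$ with $hN\le1$, set $\beta=1$, $\bar t=h$, $a_e=1$ and $\lambda_e=1/h$, so that $\Lambda=M$. Let $\alpha_o=1/2$ and $\alpha_i=h^5$ for $i\ne o$. Let $\delta_d=h^{-9/2}$ and $\delta_i=0$ for $i\ne d$. With $u_e(t)=b_e(ht)\in[0,1]$, the welfare of a capped policy is
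\[
W=\int_0^1\sum_eu_e(t)\,dt-h^{-9/2}y_d(h).
\]

\emph{Lower bound.} Close $k^*$ edges that meet all short paths, and leave the others fully open. Let $B$ be the remaining adjacency matrix. Then $x(t)\le e^{tB}x(0)$, and $(B^n)_{do}=0$ for $n\le4$. Hence
\[
y_d(h)\le\big((e^{hB}-I)x(0)\big)_d\le\frac12\sum_{n\ge5}\frac{(hN)^n}{n!}+h^5(e^{hN}-1)\le(hN)^5 .
\]
This static policy has welfare at least $M-k^*-N^5\sqrt h$.

\emph{Upper bound.} Take any capped policy and let $g=1/(4M)$. Let $\mathcal T$ be the set of $t\in[0,1]$ at which some short path has $u_e(t)\ge g$ on all its edges. Outside $\mathcal T$, at least $k^*$ edges have $u_e<g$, so $\sum_eu_e\le M-k^*+1/4$. If $|\mathcal T|<g$, it follows that $W\le M-k^*+1/2$.

Suppose that $|\mathcal T|\ge g$. There are at most $2N^3$ short paths. One of them therefore has $u_e\ge g$ on all its edges during a set of times of measure at least $g'=g/(2N^3)$. Split this set into consecutive parts, one for each edge, each of measure at least $g'/4$. Since $y_i\le hN\le1$, we have $1-x_i\ge1/6$ for all $i$. During the $n$-th part, the infection probability of the $n$-th vertex after $o$ thus rises by at least $hgg'/24$ times the probability its predecessor had when that part began. Consequently,
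\[
y_d(h)\ge x_d(h)-\alpha_d\ge\tfrac12(hgg'/24)^4,
\qquad
W\le M-\tfrac12h^{-1/2}(gg'/24)^4 .
\]

Choose $h^{-1/2}$ to be an integer, polynomial in $N$, so large that the last bound is negative and $N^5\sqrt h\le1/4$. The best static welfare and the best capped welfare then both lie in $[M-k^*-1/4,\ M-k^*+1/2]$. Approximating either with $\eps=1/(10M)$ determines $k^*$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:capped}}]
If $\alpha\ge r$, no contact is worth its cost and a complete lockdown is optimal. Assume $\alpha<r$. Then $G:=(1-r)H\ge2\log(1/\alpha)\ge2(1-r)$.

Fix $\eps\le(1-r)/2$ and take $\cK$ as in the proof of Theorem \ref{th:algo}. Let $w_e$ be the largest integer power of $1+\eps$ not exceeding $\lambda_e$. Maximise $\sum_ew_ec_e(\nu)-\sum_i\delta_iz_i(\nu)$ over all plans, with no constraint on contacts.

The coefficient of $\nu_{ij}^{kl}$ in this objective is $w_{ij}-\delta_i\xi_l-\delta_j\xi_k$. An entry with a negative coefficient can be set to zero, which improves the objective. For any other entry, say with $k\le l$, we have $\xi_k\le r$. Then
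\[
\nu_{ij}^{kl}\le\frac{\ell_{ik}}{\xi_l}\le\frac1{\xi_k}\log\frac{1-\xi_k}{1-\xi_{k+1}}\le\frac\eps{1-(1+\eps)r}=:\gamma .
\]
So a maximiser $\nu$ exists, and all its sessions have size at most $\gamma$. By Lemma \ref{le:relax}, the maximum is at least $W^*-\eps\Lambda$.

Every index $\xi_k\xi_l/w_e$ is an integer power of $1+\eps$ that lies between $\alpha^2/((1+\eps)^2\max_e\lambda_e)$ and $(1+\eps)/\min_e\lambda_e$. The number of phases is therefore at most $G/\log(1+\eps)+4$. Set
\[
H_\eps=\gamma\Big(\frac G{\log(1+\eps)}+4\Big)=H\Big(1+O\Big(\frac\eps{1-r}\Big)\Big).
\]
By Lemma \ref{le:sort}(1), the phase determines the level of each agent taking part in it. A phase thus contains at most one session on each link, and $c_e(\nu)\le H_\eps$.

Hold the phases on intervals of equal length. The schedule of Lemma \ref{le:sort}(2) then has $\beta b_e\le H_\eps/\bar t$. Multiply it by the largest $s\le1$ that makes it capped. By \eqref{eq:H}, $s\ge\min(1,H/H_\eps)$ and $\sum_e\lambda_ec_e(\nu)\le\Lambda H_\eps/H$. The exposures of this capped policy are at most $z(\nu)$, so its welfare is at least
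\[
W^*-\eps\Lambda-\Big(1-\frac s{1+\eps}\Big)\frac{H_\eps}H\,\Lambda=W^*-O\Big(\frac\eps{1-r}\Big)\Lambda .
\]
Letting $\eps\to0$ and using Lemma \ref{le:basic}(2), some capped policy attains $W^*$. Rounding the lengths as in the proof of Theorem \ref{th:algo} costs a further $\eps\Lambda$, and gives the algorithm.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:identical}}]
\emph{Step 1: change of variables.} For any schedule, let $\eta_i=\int_0^{y_i}\chi$. Then $\chi(y_i)=\psi(\eta_i)$ and
\begin{equation}\label{eq:eta}
\dot\eta_i=\sum_j\beta b_{ij}\,\psi(\eta_i)\psi(\eta_j).
\end{equation}
For each ordered pair $(i,j)$, take the image of the measure $\beta b_{ij}\psi(\eta_i)\psi(\eta_j)\,dt$ under $t\mapsto(\eta_i(t),\eta_j(t))$. Let $\Pi$ be the sum of these measures on $[0,\infty)^2$. Since $\sum_iy_i(\bar t)=\frac12\sum_{i,j}\int\beta b_{ij}(\psi(\eta_i)+\psi(\eta_j))\,dt$, we have
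\[
W=\frac\delta2\int\varphi\,d\Pi,\qquad\varphi(\eta,\eta')=\frac{\theta-\psi(\eta)-\psi(\eta')}{\psi(\eta)\psi(\eta')} .
\]
Let $\Pi^*$ be the sum over ordered pairs of the images of $f_{ij}\,d\tau$ on $[0,\infty)$ under $\tau\mapsto(\sigma_i\tau,\tau/\sigma_i)$.

\emph{Step 2: the proposed schedule.} Let $\tau_s(t)$ solve
\[
\dot\tau_s=\frac{\Gamma(s)}{\bar t}\,\psi(s\tau_s)\psi(\tau_s/s),\qquad\tau_s(0)=0 .
\]
Then $\tau_s=\tau_{1/s}$ and $\tau_s(\bar t)=T(s)$. By \eqref{eq:kkt}, the functions $\eta_i=\sigma_i\tau_{\sigma_i}$ solve \eqref{eq:eta} when $\beta b_{ij}=c_{ij}^*/\bar t$. The measure $\Pi$ of this schedule is therefore the restriction of $\Pi^*$ to $\{\varphi\ge0\}$. Its welfare is $\frac\delta2\int\varphi_+\,d\Pi^*$.

\emph{Step 3: comparison on rectangles.} We claim that every schedule satisfies $\Pi(R)\le\Pi^*(R)$ for $R=[0,h]\times[0,h']$. Take first $0<h,h'<\infty$, and let
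\[
U=\{i:\sigma_i^2\ge h/h'\},\qquad V=\{j:\sigma_j^2>h'/h\}.
\]
If $\{i,j\}\in\cE$ and $i\notin U$, then $j\in V$, because $\sigma_i\sigma_j\ge1$. By \eqref{eq:eta}, the pairs with a given first member contribute at most $h$ to $\Pi(R)$, and those with a given second member contribute at most $h'$. Hence $\Pi(R)\le h|U|+h'|V|$. On the other hand,
\[
\Pi^*(R)=\sum_i\sigma_i\min(h/\sigma_i,\,h'\sigma_i)=h|U|+h'\sum_{i\notin U}\sigma_i^2 .
\]
When $f_{ij}>0$, we have $\sigma_i=1/\sigma_j$, so $i\notin U$ is equivalent to $j\in V$. Thus
\[
\sum_{i\notin U}\sigma_i^2=\sum_{i\notin U}\sum_jf_{ij}\sigma_i=\sum_{j\in V}\sum_i\frac{f_{ij}}{\sigma_j}=|V| .
\]
This proves the claim, which extends to $h,h'\in[0,\infty]$ by monotone limits.

\emph{Step 4: optimality.} For $x,x'>0$,
\[
\frac{(\theta-x-x')_+}{xx'}=\int_{\mathbb R}\int_0^\infty\!\!\int_0^\infty\mathbf 1\{x\le\min(u,v)\}\,\mathbf 1\{x'\le\min(\theta-u,v')\}\,\frac{dv\,dv'\,du}{(vv')^2}.
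\]
As $\psi$ is continuous and increasing, $\varphi_+$ is a non-negative mixture of indicators of the rectangles of Step 3. So $\int\varphi\,d\Pi\le\int\varphi_+\,d\Pi\le\int\varphi_+\,d\Pi^*$, and the schedule of Step 2 is optimal.

\emph{Step 5: admissibility.} Let $f_{ij}>0$, and label the ends so that $s=\sigma_i\ge1$. Then $f_{ij}\le\sigma_j=1/s$. Moreover $\psi(s\tau)\ge\psi(\tau/s)$, which also gives $T(s)/s\le T(1)$. Therefore
\[
c_{ij}^*\le\frac{\Gamma(s)}s\le\int_0^{T(s)/s}\frac{d\eta}{\psi(\eta)^2}\le\Gamma(1)=\kappa^* .\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{co:uniform}}]
A fractional perfect matching $f$ satisfies \eqref{eq:kkt} with $\sigma\equiv1$. These conditions are sufficient for the convex programme defining $\sigma$, so Theorem \ref{th:identical} applies with $c^*=\kappa^*f$. If there is no such matching, the only uniform policy is the complete lockdown, since non-zero uniform contacts could be normalised to one. Its welfare is zero. As $\theta>2\alpha$, a small contact on any link gives positive welfare. The last statement follows because $f_e\le1$.
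\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{pr:exact}}]
We use the graphical construction of \citet{Har}. Draw arrows from $v$ to $u$ at the points of independent Poisson processes of intensity $\beta b_{uv}(t)$. Let $S_t$ consist of $i$ and of the agents from which a time-ordered chain of arrows in $(t,\bar t]$ leads to $i$. As $t$ decreases from $\bar t$, an agent $v\notin S_t$ joins at rate $\beta\sum_{u\in S_t}b_{uv}(t)$.

Let $Q(S,t)=\prod_{u\in S}(1-x_u(t))$. Then $\mathbb P[X_i(\bar t)=0]=\mathbb E\,Q(S_0,0)$. Moreover,
\[
-\partial_tQ(S,t)=\beta Q(S,t)\sum_{u\in S}\sum_vb_{uv}x_v,\qquad Q(S\cup\{v\},t)-Q(S,t)=-x_vQ(S,t)\quad(v\notin S).
\]
Dynkin's formula in reverse time gives
\[
x_i(\bar t)-\mathbb P[X_i(\bar t)=1]=\mathbb E\int_0^{\bar t}Q(S_t,t)\sum_{u,v\in S_t}\beta b_{uv}x_v\,dt\ \ge0 .
\]
Number the members of $S_0$ in the order in which they join. The $n$-th member forms $n-1$ unordered pairs with earlier ones, and whenever it belongs to $S_t$, so do all the earlier ones. Since $(x+x')(1-x)(1-x')\le8/27$ on $[0,1]^2$, each such pair contributes at most $\frac p3(1-\alpha)^{n-2}$ to the integral. Finally, $\sum_{n\ge2}(n-1)(1-\alpha)^{n-2}=\alpha^{-2}$, which proves the first claim.

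As $1-x_i(\bar t)\ge(1-\alpha_i)e^{-\Delta}$, we deduce that
\[
0\le\log\frac{\mathbb P[X_i(\bar t)=0]}{1-x_i(\bar t)}\le\frac{pe^\Delta}{3\alpha^2(1-\alpha_i)} .
\]
For every admissible policy, exact welfare thus exceeds $W$ by an amount between zero and the stated bound. The second claim follows.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{co:comm}}]
In the $N$-intertwined model on the enlarged network, the policy $b/n$ gives each individual the exposure of its community, so its welfare is $nW^*$. A price system of the original network, copied to all individuals and links, is a price system of the enlarged network with $n$ times the value. By Theorem \ref{th:algo}(2), $b/n$ is therefore a Social Optimum. In the enlarged network $p$ is divided by $n$, while $\Delta$ and $\alpha$ are unchanged. The bound of Proposition \ref{pr:exact} on the total loss is thus independent of $n$, and there are $nN$ individuals.
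\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:core}}]
Take the price system of value $V_\eps$ from the proof of Theorem \ref{th:algo}, and set
\[
\pi_i^\eps=\int_0^\infty(m_i-\delta_i)\,dy+\frac12\sum_j\mu_{ij}\bar c_{ij}\ \ge0 .
\]
By \eqref{eq:weak}, $\sum_{i\in S}\pi_i^\eps\ge v(S)$ for every $S$. By \eqref{eq:sandwich}, $\sum_i\pi_i^\eps=V_\eps\to W^*$ as $\eps\to0$. The vectors $\pi^\eps$ are therefore bounded, and any limit point has the required properties.
\end{proof}

\end{document}
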